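# Newton's barrier method with exact line search can take exponentially many steps on a convex quadratic program

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fischer–Burmeister smoothing with a fixed parameter turns a convex lower level problem into a logarithmic barrier problem with a fixed parameter. We prove that the primal Newton method, with exact line search over all positive step lengths, is not a polynomial method for such problems. This holds even for linear constraints and a starting point on the central path. For every $n\ge2$ we construct a strictly convex quadratic program with $n+6$ variables, $2n+8$ inequalities and coefficients of $O(n^2)$ bits. After one reduction of the barrier parameter by a factor $2^{O(n^2)}$, the first $(n+6)(2^n-1)$ iterations leave at least one twentieth of the optimality gap. The same lower bound holds for weighted analytic centers of polytopes. Backtracking, primal-dual steps and the unweighted barrier of a linear program are not covered.

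**Keywords:** bilevel programming; Fischer–Burmeister function; barrier method; Newton's method; exact line search; worst-case complexity

**Mathematics Subject Classification:** 90C51, 90C20, 90C60, 65K05

## 1. Introduction

In a nonlinear bilevel programming (NBLP) problem, a leader chooses a vector $t$ and a follower answers with a solution $x$ of a second optimization problem:

$$
\min_{t,x}\ F(t,x)\quad \text{s.t.}\quad H(t,x)\le0,\qquad x\in\arg\min\{f(t,\cdot):\ g(t,\cdot)\ge0,\ g\in\mathcal G\}. \tag{1.1}
$$

A common approach replaces the follower by its Karush–Kuhn–Tucker (KKT) conditions and smooths the complementarity conditions [8, 9]. One way to do this uses the following function [11].

**Definition 1.1.** *For $\epsilon>0$, the perturbed Fischer–Burmeister function is $\Psi_\epsilon(a,b)=\sqrt{a^2+b^2+\epsilon}-a-b$.*

It vanishes exactly when $a,b>0$ and $ab=\epsilon/2$. Fix $t$, and suppose that $f$ is convex and that $\mathcal G$ consists of $m$ affine functions. With $s=\epsilon/2$, the smoothed KKT conditions say that $x$ minimizes the barrier function [10]

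$$
\Phi_s(x)=f(x)-s\sum_{g\in\mathcal G}\ln g(x). \tag{1.2}
$$

The minimizers $x(s)$ form the central path.

El-Sobky, Ashry and Abo-Elnaga [8] keep $\epsilon=0.001$ fixed. They add a second barrier, lower its parameter without recentering, and take damped Newton-type steps. They report small iteration counts from different starting points. This suggests a basic question. If the steps are long, is Newton's method on a barrier function efficient by itself, without following the central path?

For convex quadratic programs, moderate reductions of $s$ with recentering give a polynomial method [3, 14]. For a single reduction from $s_0$ to $s$, the standard bound is $O(m\,s_0/s)$ Newton steps [6, Section 11.5], which can be exponential in the input length. Observed counts depend only weakly on $s_0/s$ [6, Section 11.3]. One may therefore hope that exact line search gives a bound polynomial in $m$ and $\log(s_0/s)$.

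We show that no such bound exists. Theorem 3.2 gives strictly convex quadratic programs of polynomial encoding length on which the primal Newton method with exact line search, started at $x(1)$, needs exponentially many iterations to approach $x(s)$. Theorem 3.3 gives the same bound for weighted analytic centers. Throughout, $s$ stays fixed during the iterations, the step length is not capped at one, and arithmetic is exact. We make no claim about the trust-region algorithm of [8] itself.

The closest earlier results are of three kinds.

- Megiddo and Shub [13] studied interior methods near the boundary. They showed that continuous affine scaling trajectories can pass near all vertices of a Klee–Minty cube.
- The iteration lower bounds in [7, 15, 16] are at most linear in the number of constraints.
- Allamigeon and coauthors [1, 2] proved bounds exponential in the dimension for methods that stay near the central path. Their data have exponentially many bits, so they exclude strong polynomiality rather than polynomiality.

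To our knowledge, no superpolynomial bound in the input length was known for Newton's method with exact line search on the logarithmic barrier of a linearly constrained convex quadratic program.

Our feasible region uses repeated folding, an idea from [5, 12]; see [4] for a recent lower bound of Klee–Minty type for active-set methods. Folding alone is not enough. The barrier method releases constraints according to their small current values, and releasing the wrong one first opens a shortcut. We arrange that, at each corner of a long path, one step releases all but one of the nearly active constraints. They then become nearly active again in a prescribed order. This resets their values, so errors do not accumulate. Our local estimates of the Newton step are in the spirit of [13, 17].

Section 2 describes the method and the problems. Section 3 proves the lower bound. Section 4 applies it to the smoothed NBLP problem, and Section 5 lists open questions.

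**Notations:** Iterates are written $x^k$. With $P$ and $K$ as in (2.3) below, $\tilde O(a)$ denotes a quantity of norm at most $P^Ca$. Here $C$ is an absolute constant, independent of $n$, $K$, $s$ and the iteration. Only finitely many such constants occur, and $K$ is a fixed even integer that is large compared with all of them.

## 2. The barrier method and a family of problems

### 2.1. Newton's method with exact line search

**Algorithm 2.1.**

**Step 0.** *Take $s>0$ and a strictly feasible point $x^0$. Set $k=0$.*

**Step 1.** *Compute $d=-\nabla^2\Phi_s(x^k)^{-1}\nabla\Phi_s(x^k)$. Stop if $d=0$.*

**Step 2.** *Let $\mu$ minimize $\varphi(\mu)=\Phi_s(x^k+\mu d)$ over all $\mu>0$ for which $\varphi$ is defined.*

**Step 3.** *Set $x^{k+1}=x^k+\mu d$, increase $k$ by one, and return to Step 1.*

At a point $x$, put $Q=\nabla^2f(x)$ and $\delta_g=\nabla g^Td/g(x)$. The Newton equation and the derivative along the line are

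$$
Qd+\nabla f(x)=s\sum_g(1-\delta_g)\frac{\nabla g}{g(x)}, \tag{2.1}
$$

$$
\varphi'(\mu)=\nabla f(x+\mu d)^Td-s\sum_g\frac{\delta_g}{1+\mu\delta_g}. \tag{2.2}
$$

### 2.2. Construction of the problems

Fix $n\ge2$ and let

$$
N=n+3,\qquad P=32^N,\qquad \eta=P^{-K},\qquad 0<s\le\eta^{3N}. \tag{2.3}
$$

The variable is $x=(v_0,\dots,v_N,y_1,y_2)\in\mathbb R^{n+6}$.

- **The constraints**

For $1\le l\le N$, *level* $l$ consists of the inequalities

$$
v_l-\sigma(v_{l-1}-\gamma_l)\ge0,\qquad \sigma\in\Sigma_l .
$$

For $l\le3$ take $\gamma_l=0$, with $\Sigma_1=\Sigma_3=\{-1\}$ and $\Sigma_2=\{1\}$. For $l\ge4$ take $\gamma_l=2^{3-l}\eta$ and $\Sigma_l=\{-1,1\}$.

We also impose $y_b\ge0$ and $\eta^2-y_b\ge0$ for $b=1,2$. We call $y_1,y_2$ the *brakes*, because their bounds will stop the long steps. Let $\mathcal G_0$ be the set of these $2N+1$ constraint functions.

- **The folded path**

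Put $V_0(\theta)=\theta$ and $V_l=\max_{\sigma\in\Sigma_l}\sigma(V_{l-1}-\gamma_l)$. Then $V_1=V_2=-\theta$ and $V_3=\theta$. By induction, $V_l(\theta)$ for $l\ge4$ is the distance from $\theta$ to the odd multiples of $\gamma_l$ in $(0,\eta)$.

Let $h=2^{-n}\eta$ and $\theta_j=jh$. Put $I_1=(-\infty,\theta_1)$ and $I_j=(\theta_{j-1},\theta_j)$ for $2\le j\le2^n$. On $I_j$, each $V_l$ agrees with an affine function $L_l$ of slope $p_l=\pm1$. Level $l$ is *rising* if $p_l=1$ and *falling* otherwise. The distance formula gives the following facts for $1\le j<2^n$.

**(F1)** Levels 1 and 2 are always falling, and level 3 is always rising. On $I_1$, no other level is rising.

**(F2)** Exactly one level $i=i_j\ge4$ has $V_i(\theta_j)=0$. Every other $l\ge4$ has $V_l(\theta_j)\ge h$.

**(F3)** Level $i$ is falling on $I_j$ and rising on $I_{j+1}$. The levels $l>i$ are rising on $I_j$ and falling on $I_{j+1}$. The levels $l<i$ keep their slopes.

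Relative to $I_j$, the *floor* $g_l$ is the constraint of level $l$ with $\sigma=p_lp_{l-1}$. For $l\ge4$, the other constraint of that level is the *opposite constraint* $\bar g_l=2v_l-g_l$. By (F3), passing to $I_{j+1}$ exchanges $g_i$ with $\bar g_i$ and changes no other floor.

Induction on $l$ gives the identity

$$
v_l=L_l(v_0)+p_l\sum_{k=1}^lp_kg_k(x). \tag{2.4}
$$

Taking $l=i$, where $L_i(\theta)=\theta_j-\theta$, we obtain

$$
v_0-\theta_j=\tfrac12\big(g_i(x)-\bar g_i(x)\big)-\sum_{1\le l<i}p_lg_l(x). \tag{2.5}
$$

- **The objective**

Each coordinate $\xi$ of $x$ has a weight $q$ and a number $r$. For $y_b$, take $q=\eta$ and $r=b$. For $v_l$, take $q=\eta^l$ and $r=r_l$, where

$$
r_0=-1,\qquad r_1=P,\qquad r_l=\tfrac75-\omega_l,\quad \omega_l=16^{\,l-N-2}\quad(2\le l\le N).
$$

Thus $r_1>r_2>\dots>r_N>1.396$. We treat two convex objectives together:

$$
f(x)=\tfrac12\sum_\xi q\,(\xi+r)^2\qquad\text{or}\qquad f(x)=-\sum_\xi q\,r^2\ln(1-\xi/r). \tag{2.6}
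$$

On the box $B=\{\|x\|_\infty\le P^2\eta\}$, both satisfy

$$
\partial f/\partial\xi=q\big(r+\tilde O(\eta)\big),\qquad \nabla^2f=\operatorname{diag}\big(q(1+\tilde O(\eta))\big). \tag{2.7}
$$

- **The starting point and the last constraint**

Let $G=P\eta$. Using the floors of $I_1$, define $x^0$ by

$$
v_0=-4NG,\qquad g_3=\eta,\qquad g_l=G\quad(l\ne3),\qquad y_1=y_2=\eta^2/2 .
$$

Whenever the floors of $I_1$ are nonnegative, (2.4) gives

$$
\bar g_l\ge-2v_0-2g_3\qquad(l\ge4). \tag{2.8}
$$

Hence $\bar g_l(x^0)\ge7NG$, and all constraints in $\mathcal G_0$ are positive at $x^0$. Also $x^0\in B$ by (2.4).

Let $m=2N+2=2n+8$ and $\mathcal G=\mathcal G_0\cup\{g_*\}$, where

$$
g_*(x)=m-\sum_{g\in\mathcal G_0}\frac{g(x)}{g(x^0)}+\nabla f(x^0)^T(x-x^0). \tag{2.9}
$$

Then $g_*(x^0)=1$ and $\nabla\Phi_1(x^0)=0$. Therefore $x^0=x(1)$ lies on the central path.

## 3. Complexity analysis for the barrier method

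**Definition 3.1.** *A constraint $g\in\mathcal G_0$ is* tight *at $x$ if $0<g(x)\le P^2s$, and* loose *if $g(x)\ge\eta^3$. The constraint $g_*$ is* loose *if $g_*(x)\ge1/2$. A point of $B$ is* separated *if each constraint is tight or loose. For a tight constraint, write $w_g=g(x)/s$.*

We abbreviate the subscript $g_l$ to $l$. Every loose constraint satisfies $\|\nabla g\|/g(x)=\tilde O(\eta^{-3})$.

Suppose that $0\le y_b\le\eta^2$, $g_3\le\eta$, and $|v_l|\le2\eta$ for all $l$. Then the sum in (2.9) is less than $6$, so $x\in B$ and $g_*$ is loose. This covers all segments in Subsection 3.2, because on them $v$ stays within $\tilde O(\eta^2)$ of $V([0,\eta])$.

**Definition 3.2.** *A* corner point of index $j$ *is a separated point whose tight constraints are all floors of $I_j$, the constraint $\bar g_i$ with $i=i_j$, and one bound of each brake. It is in* state $j$ *if the following hold, each equality being allowed an error of at most $\sqrt\eta$.*

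**(S1)** *Every falling level has $w_l=r_l-1$.*

**(S2)** *If $j\ge2$, level $i_{j-1}$ has $w_l=2$. Every other rising level has $w_l=r_l+r_{l'}$, where $l'$ is the largest falling level less than $l$.*

**(S3)** *$|\delta_{\bar g_i}|\le s/\eta$.*

**(S4)** *One brake $y_b$ has its lower bound tight, with $w=b$. If $j\ge2$, the other has its upper bound tight, with $P^{-5}\le w\le P^{-3}$. If $j=1$, then $b=2$, and $y_1$ has its lower bound tight with $w=1$.*

We shall prove that the iterates pass through all states in order.

### 3.1. Basic lemmas

The first lemma describes the steps taken away from corner points.

**Lemma 3.1.** *Let $x$ be separated, and suppose that every tight level constraint is a floor of $I_j$. Define speeds by*

$$
c_0=1,\qquad c_l=\begin{cases}c_{l-1},& g_l\text{ tight},\\ -p_lr_l,& g_l\text{ loose}.\end{cases}
$$

*(a) The $v_l$-component of $d$ is $p_lc_l+\tilde O(\eta)$, so that*

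$$
\nabla g_l^Td=p_l(c_l-c_{l-1})+\tilde O(\eta),\qquad \nabla\bar g_l^Td=p_l(c_l+c_{l-1})+\tilde O(\eta). \tag{3.1}
$$

*The $y_b$-component is $\tilde O(\eta)$ if a bound of $y_b$ is tight, and $-b+\tilde O(\eta)$ otherwise. Every tight $g$ has $\delta_g=1+\tilde O(\eta)$.*

*(b) Suppose that a loose constraint $\hat g$ has $\nabla\hat g^Td=-\rho+\tilde O(\eta)$, where $1/3\le\rho\le P$, and vanishes at $x+\mu_*d$, where $\mu_*\le P^2\eta$. Suppose that the segment $[x,x+\mu_*d]$ lies in $B$ and that all other loose constraints remain loose on it. Then the step length is less than $\mu_*$, and the next iterate has $w_{\hat g}=\rho+\tilde O(\eta)$. The previously tight values are multiplied by $1+\tilde O(\eta)$.*

In case (b) we say that $\hat g$ *lands at rate* $\rho$.

*Proof.* Multiplying (2.1) by $d$ gives

$$
d^TQd+s\sum_g\delta_g^2=-\nabla f^Td+s\sum_g\delta_g .
$$

By the Cauchy–Schwarz inequality, the left side is at most $\nabla f^TQ^{-1}\nabla f+ms=1+\tilde O(\eta)$. Hence $d=\tilde O(\eta^{-N/2})$, and $\nabla g^Td=\tilde O(\sqrt s)$ for tight $g$. Since $N\ge5$, the loose terms in (2.1) have size

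$$
\tilde O(s\eta^{-6-N/2})=\tilde O(\eta^{N+1}).
$$

Split $0,\dots,N$ into consecutive blocks, starting a block at $0$ and at every level whose floor is loose. Consider a block that starts at $k$. Let $e$ have $v_l$-component $e_l=p_lp_k$ on this block, and all other components zero. Then $e$ is orthogonal to every tight gradient, and $d_l=e_ld_k+\tilde O(\sqrt s)$ on the block.

Multiply (2.1) by $e$, divide by $\eta^k$, and use (2.7). This gives

$$
(1+\tilde O(\eta))\,d_k=-r_k+\tilde O(\eta),
$$

which proves the formula for the $v$-components. For a brake with no tight bound, its own row of (2.1) gives the component $-b+\tilde O(\eta)$. For a brake with a tight bound, the component is $\tilde O(\sqrt s)$.

Put $z_g=(1-\delta_g)/w_g$ for tight $g$. Every row of (2.1) except that of $v_0$ has left side $\tilde O(\eta)$. Back substitution in each block, together with the rows of the brakes, gives $z_g=\tilde O(\eta)$. This proves (a).

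Under the hypotheses of (b), formula (2.2) becomes

$$
\varphi'(\mu)=-1+\tilde O(\eta)+\frac{s(\rho+\tilde O(\eta))}{\hat g(x+\mu d)},\qquad 0\le\mu<\mu_* .
$$

This is negative at $0$ and tends to $+\infty$ at $\mu_*$. Its zero gives the stated value of $w_{\hat g}$. Finally, $1+\mu\delta_g=1+\tilde O(\eta)$ for tight $g$. ∎

At a corner point, (2.4) and (2.5) show that the $N+3$ tight gradients form a basis whose inverse is $\tilde O(1)$. They also give $v=V(\theta_j)+\tilde O(s)$. By (F2), all loose constraints are then at least $\eta^2/2$. Define $\zeta_g$ and $u_g$ for tight $g$ by

$$
\nabla f(x)-s\sum_{g\ \rm loose}\frac{\nabla g}{g(x)}=\sum_{g\ \rm tight}\zeta_g\nabla g,\qquad u_g=w_g\zeta_g . \tag{3.2}
$$

**Lemma 3.2.** *At a corner point of index $j$, the following hold.*

*(a) Up to $\tilde O(\eta)$, we have $\zeta_l=p_l$ for $l<i$, $\zeta_i=-\frac12$, $\zeta_{\bar g_i}=\frac12$, and $\zeta_g=0$ for the other tight constraints.*

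*(b) $d=\tilde O(s)$, and $\delta_g=1-u_g+\tilde O(s)$ for tight $g$.*

*(c) For $0\le\mu\le\eta^2/s$ in the domain of $\varphi$,*

$$
\frac{\varphi'(\mu)}s=\sum_{g\ \rm tight}\delta_g\Big(u_g-\frac1{1+\mu\delta_g}\Big)-\sum_{g\ \rm loose}\frac{\nabla g^Td}{g(x+\mu d)}+\tilde O(\eta). \tag{3.3}
$$

*Here tight and loose refer to $x$. A term of the second sum is $\tilde O(\eta)$ as long as its constraint stays loose.*

*Proof.* The left side of (3.2) is $-\nabla v_0+\tilde O(\eta)$, so (a) follows from (2.5).

Substituting (3.2) in (2.1) gives

$$
\sum_{g\ \rm tight}\frac{1-\delta_g-u_g}{w_g}\nabla g=Qd+s\sum_{g\ \rm loose}\delta_g\frac{\nabla g}{g(x)}=\tilde O(\|d\|).
$$

Thus $\delta_g=1-u_g+\tilde O(\|d\|)$ for tight $g$. The equations $\nabla g^Td=sw_g\delta_g$ now give $\|d\|\le\tilde O(s)(1+\|d\|)$, and (b) follows.

For (c), equation (3.2) gives

$$
\nabla f(x+\mu d)^Td=s\sum_{g\ \rm tight}u_g\delta_g+\tilde O(s^2\eta^{-3})+\tilde O(\mu s^2).
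$$

Substitute this in (2.2). ∎

The next two lemmas describe the approach to a corner. By *time* we mean the sum of the step lengths.

**Lemma 3.3.** *Let $x$ be separated, with tight constraints the rising floors of $I_j$ and one bound of each brake. Let the falling floors have sum $S\le NG$. Then they land one per iteration, in increasing order of level, with $g_l$ landing at rate $r_l-1$. Meanwhile all speeds are positive, the sum of the loose floors decreases, and the time used is at most $2.6S$.*

*This holds provided that the segments of Lemma 3.1(b) stay in $B$ and keep $g_*$ and the opposite constraints loose.*

*Proof.* Let $l_1<\dots<l_q$ be the levels with loose floors. All are falling. By (3.1), $g_{l_1}$ decreases at rate $r_{l_1}-1+\tilde O(\eta)$. For $k>1$, the floor $g_{l_k}$ changes at rate $r_{l_{k-1}}-r_{l_k}+\tilde O(\eta)$, which is positive. So $g_{l_1}$ lands, and the argument repeats. Up to the end of each segment, the sum of the loose floors decreases at rate $r_{l_q}-1+\tilde O(\eta)>0.39$. ∎

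**Lemma 3.4.** *Let $j<2^n$. Let $x$ be separated, with $v_0\ge-4NG$. Suppose that its tight constraints are all floors of $I_j$ and one bound of each brake, all with $w_g\le P$. Then the next iterate is a corner point of index $j$ satisfying (S3). The previously tight values are multiplied by $1+\tilde O(\eta)$.*

*Proof.* For $0\le\mu\le P^2\eta$ the floors stay $\tilde O(s)$, so $\bar g_l=2L_l(v_0)+\tilde O(s)$ by (2.4). All speeds equal $1$. Hence $\bar g_i$ vanishes at some $\mu_*\le5NG$, where $v=V(\theta_j)+\tilde O(s)$. The other loose constraints are loose at both ends of this segment, hence on all of it. Thus $\bar g_i$ lands at rate $2$.

Mark quantities at the new point by $+$. Exact line search gives $\nabla\Phi_s(x^+)^Td=0$, so $d^T\nabla^2\Phi_s(x^+)d^+=0$. This reads

$$
d^TQ^+d^++s\sum_g\frac{\nabla g^Td}{g(x^+)}\,\delta_g^+=0 .
$$

By Lemmas 3.1(a) and 3.2(b), every term except that of $\bar g_i$ is $\tilde O(s)$. The coefficient of $\delta^+_{\bar g_i}$ is $-1+\tilde O(\eta)$. Therefore $\delta^+_{\bar g_i}=\tilde O(s)$, which gives (S3). ∎

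### 3.2. Passing from one corner to the next

In this subsection the current iterate is in state $j$, with $j\le2^n-2$ and $i=i_j$. Errors of size $\tilde O(\sqrt\eta)$ are below $P^{-10}$ and are absorbed in the numerical bounds.

**Lemma 3.5.** *The next step has length $\mu_1$ with $|\mu_1-5/9|\le10^{-5}$, and ends at a corner point $x^+$ with the same tight constraints. There,*

$$
w^+_{\bar g_i}=2+\tilde O(\eta),\qquad \delta^+_{\bar g_i}=\tilde O(s/\eta).
$$

*Put $a_g=w_g^+\delta_g^+=\nabla g^Td^+/s$. A tight brake bound has $a_g=(1+\mu_1)w_g(1+\tilde O(\eta))$. For the floors, $a_l$ lies in the interval shown below.*

| Level | $w_l$ before the step | $u_l$ before the step | Interval for $a_l$ |
|---|---|---|---|
| $1$ | $P-1$ | $-w_l$ | $[P^4/4,\ P^4/3]$ |
| $3$ | $r_3+r_2$ | $w_l$ | $[4P^{-2},\ 6P^{-2}]$ |
| rising, $3<l<i$, $l\ne i_{j-1}$ | $r_l+r_{l'}$ | $w_l$ | $[1.4\omega_l,\ 1.7\omega_l]$ |
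| $l=i_{j-1}<i$ | $2$ | $2$ | $[0.09,\ 0.1]$ |
| falling, $2\le l<i$ | $r_l-1$ | $-w_l$ | $[0.8,\ 5]$ |
| $i$ | $r_i-1$ | $-w_l/2$ | $[0.8,\ 5]$ |
| $l>i$ | from $2$ to $2.8$ | $0$ | $[0.8,\ 5]$ |

*Proof.* The middle columns follow from (S1), (S2), (F3) and Lemma 3.2(a). Put $U=1-\delta_3$, so that $U=2.8-\omega_2-\omega_3+\tilde O(\sqrt\eta)$. For a level in the third row,

$$
U-u_l=\omega_l+\omega_{l'}-\omega_2-\omega_3+\tilde O(\sqrt\eta)\in[0.93\,\omega_l,\ 1.07\,\omega_l]. \tag{3.4}
$$

Hence $g_3$ is the first constraint to vanish along $d$, at $\mu=1/(U-1)$. Until then, every other tight constraint has $1+\mu\delta_g\ge\omega_4/2$.

In (3.3), the term of $g_1$ lies between $-P^2$ and $-P^2+P$, up to the absorbed error. The $N+1$ tight constraints other than $g_1$ and $g_3$ contribute at most $2(N+1)(3+2/\omega_4)\le P$ in absolute value. Therefore the zero of $\varphi'$ satisfies

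$$
\frac{U-1}{1-\mu_1(U-1)}=P^2+E,\qquad |E|\le3P .
$$

That is, $\mu_1=(U-1)^{-1}-(P^2+E)^{-1}$. Since $\omega_3\le16^{-4}$, the bound on $\mu_1$ follows.

The point moves by $\tilde O(s)$, so $\zeta^+=\zeta+\tilde O(s)$ by (3.2). Consequently

$$
w_g^+=w_g(1+\mu_1\delta_g),\qquad \delta_g^+=1-w_g^+\zeta_g+\tilde O(s). \tag{3.5}
$$

We apply this to each row.

- For level 1, $w^+=(P-1)(1+\mu_1P)<P^2$ and $a=w^+(1+w^+)$.
- For level 3, $w^+=U(U-1)/(P^2+E)$ and $a=w^+(1-w^+)$.
- In the third row, $w^+=u_l\big[\frac{U-u_l}{U-1}+\frac{u_l-1}{P^2+E}\big]$. By (3.4), this lies in $[1.44\omega_l,1.67\omega_l]$. Again $a=w^+(1-w^+)$, and $\omega_l\le1/256$.
- In the fourth row, $w^+=2(1-\mu_1)$, and $a$ is within $10^{-4}$ of $8/81$.
- In the last three rows, $a$ lies in $[1.1,1.3]$, $[0.85,0.9]$ and $[3,4.4]$, respectively.

A brake bound has $\zeta_g=\tilde O(\eta)$, which gives its formula. Finally, (S3) gives $u_{\bar g_i}=1+\tilde O(s/\eta)$. The two claims about $\bar g_i$ follow from (3.5) and Lemma 3.2(a). ∎

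All tight constraints except $\bar g_i$ now increase along the Newton direction. The next step is therefore very long.

**Lemma 3.6.** *The step from $x^+$ has length $\kappa/s$, where $\eta^2/4\le\kappa\le\eta^2$. It ends at a separated point with exactly two tight constraints:*

- *$\bar g_i$, with $w=2+\tilde O(\eta)$;*
- *the upper bound of the brake $y_b$ of (S4), with $P^{-4}\le w\le20P^{-4}$.*

*There, each floor of $I_j$ has the value $\kappa a_l(1+\tilde O(\eta))$. The other brake lies between $1.5\kappa$ and $3.2\kappa$.*

*Proof.* Let $a$ be the number $a_g$ for the lower bound of $y_b$. It is within $10^{-4}$ of $14b/9$. This brake reaches its upper bound at $\mu_*=\eta^2(1+\tilde O(\eta))/(sa)$.

On $[0,\mu_*]$ the point moves by $\tilde O(\eta^2)$, and $\bar g_i$ changes by a factor $1+\tilde O(\eta)$. The loose opposite constraints stay above $h$. If $j=1$, the other brake rises to $(\frac12+\tilde O(\sqrt\eta))\eta^2$. If $j\ge2$, it moves down from its upper bound by between $P^{-5}\eta^2/3$ and $2P^{-3}\eta^2$. So the upper bound of $y_b$ is the only constraint that ceases to be loose.

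By Lemmas 3.2(a) and 3.5,

$$
\sum_{g\ \rm tight}\delta_g^+u_g^+=\sum_{g\ \rm tight}a_g\zeta_g^+=-\Lambda,\qquad P^4/5\le\Lambda\le P^4/2 .
$$

Hence (3.3) becomes

$$
\frac{\varphi'(\mu)}s=-\Lambda-\sum_{g\ {\rm tight},\ g\ne\bar g_i}\frac{\delta_g^+}{1+\mu\delta_g^+}+\frac{sa}{\eta^2-y_b(\mu)}+\tilde O(\eta).
$$

Each summand lies in $(0,1/\mu)$. Thus $\varphi'<0$ while $\eta^2-y_b(\mu)\ge\eta^3$. Beyond that point, $\mu\ge\eta^2/(4s)$ and the sum is $\tilde O(\eta)$.

At the zero of $\varphi'$ we therefore have $\eta^2-y_b=sa/(\Lambda+\tilde O(\eta))$ and $\kappa=\eta^2(1+\tilde O(\eta))/a$. Every previously tight constraint has the value $sw_g^++\kappa a_g$. Except for $\bar g_i$, this exceeds $\eta^3$. ∎

**Lemma 3.7.** *After $N+1$ further iterations, the iterate is in state $j+1$.*

*Proof.* We now use the floors and slopes of $I_{j+1}$. By (F3), the tight level constraint is the new floor of level $i$. The former floor of that level is now $\bar g_i$, and it keeps its number $a_i$.

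*The rising floors.* Let $3=l_1<\dots<l_q$ be the rising levels less than $i$. By (F3), these are all the rising levels with loose floors. If $i_{j-1}$ is among them, it is the last. Put $\alpha_k=a_{l_k}$. Lemma 3.5 gives

$$
\alpha_{k+1}\ge10\alpha_k,\qquad \alpha_q\le0.1 .
$$

We claim that these floors land in order, the $k$-th by time $\kappa\alpha_k/2$, and that no other constraint ceases to be loose meanwhile.

Suppose that the first $k-1$ have landed. Levels 1 and 2 have loose floors, so $|c_l|\le1.4$ for $l\ge2$. By (3.1), every constraint of a level $l\ge3$ changes at rate at most $3$ in absolute value. The floor $g_2$ increases, and $g_1$ decreases at rate less than $P$.

For $l=l_k$ we have $c_{l-1}=r_{l'}$. So $g_l$ decreases at rate $r_l+r_{l'}+\tilde O(\eta)>2.7$. The time used so far is at most $\kappa\alpha_k/20$, and hence $g_l\le1.16\kappa\alpha_k$. It therefore vanishes by time

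$$
\kappa\alpha_k\,(1/20+1.16/2.7)<\kappa\alpha_k/2 .
$$

Until then, each later rising floor keeps at least four fifths of its value. The total time is at most $0.05\kappa$. So the falling floors and $\bar g_i$ stay above $0.6\kappa$, and the free brake stays above $\kappa$. The upper bound of that brake only becomes looser. The remaining opposite constraints stay above $h$, since $v=V(\theta_j)+\tilde O(\eta^2)$. Lemma 3.1(b) proves the claim, with landing rates $r_l+r_{l'}$.

*The free brake.* All speeds are now positive, so $\bar g_i$ increases by (3.1). As in Lemma 3.3, $g_1$ is the only loose floor that decreases. The free brake reaches zero within time $3.3\kappa$. In that time $g_1$ loses at most $3.3P\kappa$ from a value exceeding $P^4\kappa/5$. Hence the lower bound of this brake lands next, at a rate equal to its index.

*The falling floors.* Their sum is at most $P^4\kappa$, so the time in Lemma 3.3 is $\tilde O(\eta^2)$. During this time $\bar g_i$ increases and the other opposite constraints stay above $h$. Thus Lemma 3.3 applies. Lemma 3.4 then gives a corner point of index $j+1$ satisfying (S3).

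We used $N-1$ iterations for the floors, one for the brake and one in Lemma 3.4. Each multiplies the existing tight values by $1+\tilde O(\eta)$. The landing rates and the two values in Lemma 3.6 therefore give (S1), (S2) and (S4), with errors $\tilde O(\eta)\le\sqrt\eta$. ∎

### 3.3. Reaching the first corner

**Lemma 3.8.** *The iterate $x^{N+3}$ is in state $1$.*

*Proof.* At $x^0$ all constraints are loose. Assume for the moment that the segments stay in $B$, and that $g_*$ and the opposite constraints stay loose.

By Lemma 3.1, the lower bound of $y_2$ lands first, at time about $\eta^2/4$. That of $y_1$ lands at time about $\eta^2/2$. Next, $g_3$ lands at rate $r_3+r_2$, before time $\eta/2$. The falling floors are still at least $G/2$, since none decreases faster than $P$. During these three steps their sum changes at rate $1-r_2-r_3-r_N+\tilde O(\eta)$, which is negative.

Lemma 3.3 now makes the $N-1$ falling floors land. The total time is less than $2.7NG$.

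It remains to verify the assumptions, one segment at a time. The directions just described give

$$
-4NG\le v_0\le-NG,\qquad g_3\le\eta,\qquad \sum_{l\ne3}g_l\le(N-1)G .
$$

By (2.4) the segment lies in $B$, and by (2.8) the opposite constraints are loose.

By (3.1), the opposite constraints decrease, except that $\bar g_4$ may gain at most $\eta$ while $g_3$ is loose. The brakes contribute exactly $4$ to the sum in (2.9). That sum is therefore at most $m-1+1/P$, and $g_*\ge1-1/P-\tilde O(\eta)>1/2$.

Lemma 3.4 supplies the last iteration and (S3). The landing rates give (S1), (S2) and (S4). ∎

### 3.4. Main lower bounds

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $n\ge2$, let $s$ satisfy (2.3), and let $f$ be either objective in (2.6), with minimum $f^*$ over the feasible set. Start Algorithm 2.1 at $x^0=x(1)$. Then, for every $k\le(n+6)(2^n-1)$,*

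$$
f(x^k)-f^*\ge\tfrac1{20}\big(f(x^0)-f^*\big)\ge\eta,
$$

$$
\Phi_s(x^k)-\min\Phi_s\ge\tfrac1{20}\big(\Phi_s(x^0)-\min\Phi_s\big)\ge\eta .
$$

*Proof.* By Lemmas 3.5–3.8, the iterate $x^{(N+3)j}$ is in state $j$ for $1\le j\le2^n-1$. Up to the last of these, all iterates lie in $B$ and have $v_0\le\eta$. On $B$, (2.7) gives

$$
f(x)=f(0)-v_0+\tilde O(\eta^2).
$$

Let $\hat x\in B$ have $v=V(NG/4)$ and $y_1=y_2=\eta^2/2$. It satisfies the constraints in $\mathcal G_0$. In the sum in (2.9), the levels $l\le3$ contribute $0$ and level 4 contributes at most $N/2$. Each later level contributes at most $1/14$, and the brakes contribute $4$. Thus $g_*(\hat x)>0$, and $\hat x$ is feasible. Hence

$$
f(x^k)-f^*\ge NG/4-2\eta,\qquad f(x^0)-f(x^k)\le4NG+2\eta .
$$

The second bound is less than $19$ times the first, and $NG/4-2\eta\ge20\eta$. This proves the assertion about $f$.

For $\Phi_s$, compare with the strictly feasible point $(1-\eta)\hat x+\eta x^0$. At this point and at all the iterates, every constraint value lies between $P^{-6}s$ and $P$. So the barrier term is $\tilde O(s\ln(1/s))=\tilde O(\eta^2)$, and the same two bounds hold for $\Phi_s$. ∎

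**Theorem 3.2.** *For every $n\ge2$ there are a problem*

$$
\min\ \tfrac12\|x-c\|^2\quad\text{s.t.}\quad Ax\le\beta,\qquad A\in\mathbb Q^{(2n+8)\times(n+6)},
$$

*and a parameter $s>0$ with the following properties. The coefficients, the number $s$ and the entries of $x(1)$ have $O(n^2)$ bits. Started at $x(1)$, Algorithm 2.1 needs more than $(n+6)(2^n-1)$ iterations to bring the gap in $f$, or in $\Phi_s$, below one twentieth of its initial value.*

*In particular, the number of iterations needed for this is not bounded by any polynomial in the encoding length of the problem and $\log(1/s)$.*

*Proof.* Take the quadratic objective in (2.6) and $s=\eta^{3N}=2^{-15KN^2}$. The numbers $r_l$, $\gamma_l$, the entries of $x^0$ and the values $g(x^0)$ have $O(n)$ bits. The weights $q$ are powers of two with $O(n^2)$ bits. So the coefficients of (2.9) have $O(n^2)$ bits.

Replace each coordinate $\xi$ by $\sqrt q\,\xi$. This change is rational because $K$ is even, and it makes the Hessian of $f$ the identity. Algorithm 2.1 is invariant under linear changes of variables, so Theorem 3.1 applies. ∎

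**Theorem 3.3.** *For every $n\ge2$ there are a polytope $\{x\in\mathbb R^{n+6}:\ell_\nu(x)\ge0,\ 1\le\nu\le3n+14\}$, positive weights $W_\nu$ and an interior starting point, all given by rationals of $O(n^2)$ bits, with the following property. Newton's method with exact line search on $-\sum_\nu W_\nu\ln\ell_\nu(x)$ needs more than $(n+6)(2^n-1)$ iterations to bring the gap below one twentieth of its initial value.*

*Proof.* Take the logarithmic objective in (2.6) and $s=\eta^{3N}$. Then $\Phi_s$ has the stated form, with $(2n+8)+(n+6)$ terms. Its domain is bounded: the added inequalities give $v_0>-1$ and $v_l<r_l$ for $l\ge1$, while the level constraints give $v_3\ge-v_2$, $v_2\ge v_1\ge-v_0$ and $v_l\ge0$ for $l\ge4$. So it suffices to bound $v_0$ from above. A recession direction must have $v_l=0$ for $l\ge2$ and $-v_0\le v_1\le0$. Along such a direction with $v_0>0$, the sum in (2.9) grows at rate $v_0/G$, so $g_*$ decreases. Hence there is no nonzero recession direction.

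The encoding length is bounded as in Theorem 3.2, and Theorem 3.1 applies. ∎

## 4. Applications to the smoothed bilevel problem

The lower bound does not require a small smoothing parameter, because only its ratio to the follower's objective matters.

**Corollary 4.1.** *Fix any rational $\epsilon>0$, for example $\epsilon=0.001$. For every $n\ge2$ there is a lower level problem in (1.1) with one leader variable $t\in[0,1]$, a strictly convex quadratic objective in $n+6$ variables, $2n+8$ linear constraints independent of $t$, and coefficients of $O(n^2)$ bits, for which the following holds.*

*Start at the exact $\Psi_\epsilon$-smoothed reaction to $t=0$, and apply Algorithm 2.1 to compute the smoothed reaction to $t=1$. After $(n+6)(2^n-1)$ iterations, at least one twentieth of the barrier gap remains.*

*Proof.* Take $f$, $\mathcal G$, $s$ and $x^0$ from Theorem 3.2. Give the follower the objective

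$$
\frac{\epsilon}{2s}\Big[f(x)-(1-t)\nabla\Phi_s(x^0)^Tx\Big].
$$

Its barrier function with parameter $\epsilon/2$ is a positive multiple of $\Phi_s(x)-(1-t)\nabla\Phi_s(x^0)^Tx$. For $t=0$ the minimizer is $x^0$. For $t=1$ the iterates are those of Theorem 3.2. ∎

The bound also holds when the barrier acts only on positive variables under equality constraints, as in problem (2.3) of [8].

**Corollary 4.2.** *The iteration bound of Theorem 3.2 holds for a problem*

$$
\min\ \tilde f(z)-s\sum_{\nu=1}^{2n+8}\ln z_\nu\quad\text{s.t.}\quad Mz=\beta,
$$

*of polynomial encoding length, with $\tilde f$ convex quadratic. The method takes primal Newton steps in the null space of $M$, with exact line search, from a feasible point of the central path.*

*Proof.* The map $x\mapsto z=(g(x))_{g\in\mathcal G}$ is affine and injective. Describe its image by $Mz=\beta$, and compose $f$ with an affine left inverse to obtain $\tilde f$. By affine invariance, the iterates are the images of those in Theorem 3.2. ∎

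## 5. Conclusions

Exact line search does not make the primal Newton barrier method polynomial on convex quadratic programs, even from a point of the central path. The same programs are solved in polynomially many Newton steps when the parameter is lowered gradually with recentering [3]. Thus gradual reduction and a single large reduction of the parameter can differ exponentially in the dimension.

The following questions remain open here.

- Does the lower bound hold for the unweighted barrier of a linear program? Our proof needs curvature from a quadratic objective or from large weights.
- Does it hold for backtracking from the unit step, or for primal-dual trust-region steps such as those of [8]? Our proof uses a step much longer than one.
- With $O(\sqrt{\log(s_0/s)})$ constraints, the worst-case count is at least $2^{c\sqrt{\log(s_0/s)}}$ for an absolute $c>0$, while the standard upper bound is $O(m\,s_0/s)$. What is the true order?
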